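\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}{\operatorname{av}}
\newcommand{\wf}{w^{\mathrm f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Tight Convergence Bounds for Federated Learning\\ via Momentum Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In momentum federated learning (MFL), each edge node takes $\tau$ steps of momentum gradient descent, after which a server averages both the models and the momenta. The original guarantee for MFL on strongly convex losses rests on hypotheses about the trajectory, and for $\tau\ge2$ it decays no faster than $K^{-1/3}$ in the number $K$ of rounds. In this paper, we remove those hypotheses and determine the round complexity of MFL up to absolute constants. Let $\beta$ be the smoothness constant, $\kappa$ the condition number, $\zeta$ the gradient divergence at the optimum, $\Delta$ the initial error, and $H=\zeta^2/(\beta\eps)$. We prove that MFL reaches error $\eps\le\Delta/2$ in
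\[
O\Big(\Big[\frac{\kappa}{\tau}+\min\big\{\kappa^{3/4}(1+H)^{1/4},\ \kappa+\kappa^{1/2}H^{1/4}\big\}\Big]\log\frac{\Delta}{\eps}\Big)
\]
rounds. When $\tau\ge2$ and $\kappa$, $H$ and $\Delta/\eps$ exceed an absolute constant, we prove a matching lower bound for every constant step size and momentum factor. In the same range, federated learning without momentum needs $\Theta(\kappa H^{1/2}\log(\Delta/\eps))$ rounds. Up to logarithms, momentum therefore improves the error from $K^{-2}$ to $K^{-4}$.
\end{abstract}

\section{Introduction}
Training data are increasingly produced and stored on edge devices, and moving them to a data center is often too costly or not permitted. \textit{Federated learning} (FL) \cite{mcmahan} avoids the transfer. Each edge node takes $\tau$ steps of gradient descent (GD) on its own loss, and a central server averages the resulting models. The number $K$ of these aggregations, or rounds, measures the communication cost.

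The convergence of FL is well understood. An early bound was given in \cite{wang}. The works \cite{khaled,koloskova} only require the local gradients to be bounded at the optimum, and give an error $\widetilde O(K^{-2})$ on smooth strongly convex losses. Lower bounds were proved in \cite{scaffold,woodworth,glasgow,patel24}. Recent refinements treat second-order heterogeneity \cite{patel26} and the exact bias of local updates on quadratics \cite{mwang}.

Less is known when the local steps use Polyak's momentum gradient descent (MGD) \cite{polyak}. Liu, Chen, Chen and Zhang \cite{mfl} studied this method under the name \textit{momentum federated learning} (MFL). Their main result, recalled in \eqref{old} below, assumes that momentum and gradient never form an obtuse angle, and its constants are defined through the iterates. Their comparison with FL is between two upper bounds, for a vanishing step size and a limited horizon. A similar analysis of Nesterov momentum appears in \cite{fednag}. The MFL iteration was also analyzed in \cite{yu} for non-convex stochastic problems.

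Several works show that slowly moving local iterates are useful in other algorithms. FedAc \cite{fedac} reduces the drift error caused by sampling noise to order $K^{-4}$ when all nodes have the same data distribution. Closest to our upper bound is SLowcal-SGD \cite{slowcal}, which amounts to local momentum with time-varying coefficients. Its bound for heterogeneous convex losses has terms that decay like $K^{-4/3}$ and $\sqrt\zeta/K$. These are the convex counterparts of our term $\kappa^{3/4}(1+H)^{1/4}$. Global or slowly decaying momentum is used against drift on non-convex losses in \cite{cheng,mtdao}. To our knowledge, no earlier work determines the rate of MFL on strongly convex losses, or shows that it is of a better order than the rate of optimally tuned FL.

We settle both questions. Our contributions are the following.
\begin{itemize}
\item \textit{Convergence without trajectory hypotheses}: Under two explicit inequalities on the parameters, MFL converges geometrically to an explicit error floor (Proposition \ref{p:global}). Neither Lipschitz losses nor a uniform bound on the gradient divergence is needed.
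\item \textit{Accelerated rate}: A critically damped choice of parameters gives the round complexity stated in the abstract (Proposition \ref{p:tuned}). If the nodes share a minimizer and $\tau\ge\kappa^{1/4}$, it is $O(\kappa^{3/4}\log(\Delta/\eps))$, although centralized MGD cannot improve on the order $\kappa$.
\item \textit{Matching lower bound}: No constant parameters do better, even under a uniform divergence bound and for the best aggregated iterate (Proposition \ref{p:lower}). The main construction converts the drift between nodes into a force that cancels the damping of MGD.
\end{itemize}

Sections II--IV present the model, the known solutions and MFL. Section V proves the upper bounds, and Section VI gives the lower bound and the comparison with FL. Sections VII and VIII discuss the scope of the results and conclude. The longer proofs are in the appendices.

\section{System Model}
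There are $N$ edge nodes and one server. Node $i$ holds a dataset $\mathcal D_i$, has weight $p_i=|\mathcal D_i|/\sum_l|\mathcal D_l|$, and evaluates exact gradients of a loss $F_i$ on a finite-dimensional Euclidean space.

\begin{definition}[Global loss function]
The global loss is $F=\sum_ip_iF_i$, and $w^*$ denotes its minimizer.
\end{definition}

All nodes start from a model $w(0)$ with $F(w(0))-F(w^*)\le\Delta$. They perform $T=K\tau$ local steps, and the server forms a model $w(k\tau)$ at the end of each interval $[k]=[(k-1)\tau,k\tau]$. As in \cite{mfl}, the output $\wf$ is the model of smallest global loss among $w(\tau),\dots,w(K\tau)$. The goal is $F(\wf)-F(w^*)\le\eps$. We write $L=\log(\Delta/\eps)$.

\section{Existing Solutions}
\subsection{Centralized Learning Solution}
With step size $\eta>0$ and momentum factor $\gamma\in[0,1)$, MGD iterates
\[
d(t)=\gamma d(t-1)+\nabla F(w(t-1)),\qquad w(t)=w(t-1)-\eta d(t).
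\]
It converges globally for suitable parameters \cite{ghadimi}. However, its best worst-case convergence factor on smooth strongly convex functions is $1-\Theta(1/\kappa)$, as for GD \cite{goujaud}. The optimal constant was found in \cite{hernanz}.

\subsection{FL Solution}
In FL, the nodes run GD and the server averages their models after every $\tau$ steps. With a tuned step size, $\widetilde O(\kappa(1+H)^{1/2})$ rounds suffice \cite{koloskova}. The factor involving $H$ is caused by the drift of the local models away from their average.

\section{MFL and Its Parameter Design}
\subsection{MFL}
Node $i$ starts from $\widetilde w_i(0)=w(0)$ and $\widetilde d_i(0)=0$, and two rules alternate.

\textit{1) Local Update}: For $t=1,\dots,T$,
\[
\widetilde d_i(t)=\gamma\widetilde d_i(t-1)+\nabla F_i(\widetilde w_i(t-1)),\qquad
\widetilde w_i(t)=\widetilde w_i(t-1)-\eta\widetilde d_i(t).
\]

\textit{2) Global Aggregation}: Let $d(t)=\sum_ip_i\widetilde d_i(t)$ and $w(t)=\sum_ip_i\widetilde w_i(t)$. Whenever $\tau$ divides $t$, each node replaces its pair by $(d(t),w(t))$.

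The case $\gamma=0$ is FL, and the case $\tau=1$ is centralized MGD. The main result of \cite[Proposition 2]{mfl} is
\begin{equation}\label{old}
F(\wf)-F(w^*)\le\frac1{2T\omega\alpha}+\sqrt{\frac1{4T^2\omega^2\alpha^2}+\frac{\rho h(\tau)}{\omega\alpha\tau}}+\rho h(\tau).
\end{equation}
It assumes smooth, strongly convex and $\rho$-Lipschitz local losses, uniform bounds $\|\nabla F_i-\nabla F\|\le\delta_i$, the angle condition mentioned above, and $\alpha>0$. The numbers $\alpha\le2\eta$ and $\omega\le\|w(0)-w^*\|^{-2}$ depend on the trajectory. The function $h$ grows exponentially, and \cite[Appendix C]{mfl} implies $h(\tau)\ge\eta^2\beta\delta\tau(\tau-1)/2$ with $\delta=\sum_ip_i\delta_i$. For $\tau\ge2$ and $\delta>0$, the right side of \eqref{old} is thus at least a problem-dependent multiple of $(\eta\tau K)^{-1}+\sqrt{\eta\tau}\ge K^{-1/3}$.

\subsection{Motivation}
The following heuristic explains our parameters. Suppose that the error should shrink by a constant factor every $M$ rounds on a $\mu$-strongly convex loss. FL then needs $\eta\approx1/(\mu M\tau)$, and a node drifts by about $\eta\tau\zeta=\zeta/(\mu M)$ in one round. MFL reaches the same speed with
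\begin{equation}\label{tuning}
\eta=\frac1{\mu M^2\tau^2},\qquad \gamma=1-\frac1{M\tau},
\end{equation}
because the common momentum builds up over $M$ rounds. Differences between local momenta are erased in every round, so the drift is only about $\eta\tau^2\zeta=\zeta/(\mu M^2)$. The difficulty is that such weak damping also lets errors accumulate.

\section{Convergence Analysis}
\subsection{Preliminaries}
\begin{assumption}\label{ass}
Each $F_i$ is convex and $\beta$-smooth, i.e., $\nabla F_i$ is $\beta$-Lipschitz. The global loss $F$ is $\mu$-strongly convex. We put $\kappa=\beta/\mu$.
\end{assumption}

\begin{definition}[Gradient divergence at the optimum]
The number $\zeta\ge0$ satisfies $\sum_ip_i\|\nabla F_i(w^*)\|^2\le\zeta^2$. We put $H=\zeta^2/(\beta\eps)$.
\end{definition}

A finite $\zeta$ always exists. In the setting of \eqref{old}, one may take $\zeta^2=\min\{\rho\delta,\max_i\delta_i^2\}$. Define
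\[
a=1-\gamma,\qquad m=\min\{\tau,1/a\},\qquad q=\eta\beta\tau m,\qquad \nu=\max\{1,\sqrt{\eta\beta}/a\}.
\]
Our conditions on the parameters are
\begin{equation}\label{cond}
\eta\beta\le a/4,\qquad q\nu\le1/100.
\end{equation}
The bounds will be expressed through
\[
B=2+\frac{a^2}{\eta\mu},\qquad r=\frac{a\tau}{48B},\qquad
\mathcal E=\frac{\Lambda q^2\zeta^2}{\beta},\qquad
\Lambda=\begin{cases}1&\text{if }\eta\beta\tau\le a/100,\\ \nu^2&\text{otherwise.}\end{cases}
\]

\textbf{Normalization.} Replacing $F_i$ by $F_i/\beta$ and $\eta$ by $\eta\beta$ does not change the models. In Lemmas \ref{l:gap} and \ref{l:energy} we therefore take $\beta=1$, $w^*=0$ and $F(0)=0$. Put
\[
\hat F_i(w)=F_i(w)-F_i(0)-\ip{\nabla F_i(0)}{w}.
\]
These functions are nonnegative and $1$-smooth, and $F=\sum_ip_i\hat F_i$. Every nonnegative $1$-smooth function $f$ satisfies
\begin{equation}\label{sqrt}
\|\nabla f(w)\|^2\le2f(w),\qquad \sqrt{2f(w')}\le\sqrt{2f(w)}+\|w'-w\|.
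\end{equation}
The first inequality follows from $f(w-\nabla f(w))\ge0$. The second follows from the first and the quadratic upper bound on $f(w')$.

Within an interval $[k]$, let $w_{i,j}$, $w_j$ and $v_j$ be the values of $\widetilde w_i$, $w$ and $-\eta d$ at time $(k-1)\tau+j$. Then
\begin{equation}\label{mean}
v_{j+1}=\gamma v_j-\eta g_j,\qquad w_{j+1}=w_j+v_{j+1},\qquad g_j=\sum_ip_i\nabla\hat F_i(w_{i,j}).
\end{equation}
We write $\av$ for the average over $j=0,\dots,\tau-1$, and $\|x_i\|_p=(\sum_ip_i\|x_i\|^2)^{1/2}$ for a family indexed by the nodes. Finally, let $b_n=1+\gamma+\dots+\gamma^{n-1}$. Since $1-\gamma^n\ge1-e^{-an}\ge\frac12\min\{an,1\}$, we have
\begin{equation}\label{bn}
\frac{nm}{2\tau}\le b_n\le m\qquad(1\le n\le\tau).
\end{equation}

\subsection{Gap between Local and Global Models in Interval $[k]$}
We compare the drift with the offsets that the gradients at the optimum would produce:
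\[
u_{i,j}=-\eta(b_1+\dots+b_j)\nabla F_i(0),\qquad u=q\zeta .
\]
Offsets of this kind are also used in the analysis of random reshuffling \cite{rr}. They are the same in every interval, and for $0\le j,l<\tau$ they satisfy $\|u_{i,j}\|_p\le u$ and $\|u_{i,j}-u_{i,l}\|_p\le u$. Put
\[
\Gamma_j=\|\nabla\hat F_i(w_{i,j})\|_p,\qquad \Gamma^2=\av\Gamma_j^2,\qquad A^2=\av 2F(w_j).
\]
Note that $\|g_j\|\le\Gamma_j$.

\begin{lemma}[Gap in an interval]\label{l:gap}
If $q\le1/100$, then for $0\le j<\tau$,
\[
\|w_{i,j}-w_j-u_{i,j}\|_p\le q\Gamma,\qquad \Gamma^2\le3(A^2+u^2).
\]
\end{lemma}
\begin{proof}
All nodes begin the interval in the same state, so
\[
w_{i,j}-w_j-u_{i,j}=-\eta\sum_{l<j}b_{j-l}\big(\nabla\hat F_i(w_{i,l})-g_l\big).
\]
Subtracting the weighted mean does not increase $\|\cdot\|_p$. The norm is thus at most $\eta m\sum_l\Gamma_l\le q\Gamma$. By \eqref{sqrt} and smoothness, $\Gamma_j\le\sqrt{2F(w_j)}+u+q\Gamma$. Taking root mean squares gives $(1-q)\Gamma\le A+u$, which implies the second claim.
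\end{proof}

\subsection{Global Convergence}
We build the offsets into the potential energy. Define
\[
G_j(w)=\sum_ip_i\hat F_i(w+u_{i,j}),\qquad G=\av G_j,\qquad
E(w,v)=G(w)+\frac{\|aw+\gamma v\|^2+\gamma^2\|v\|^2}{4\eta}.
\]
Up to scaling, $aw+\gamma v$ is the auxiliary sequence used for MGD in \cite{ghadimi}. The functions $G_j$ and $G$ are $1$-smooth, and \eqref{sqrt} gives
\begin{equation}\label{GF}
0\le G\le2F+u^2,\qquad F\le2G+u^2.
\end{equation}
Let $E_k=E(w(k\tau),-\eta d(k\tau))$.

\begin{lemma}[Energy decrease]\label{l:energy}
Under Assumption \ref{ass} and \eqref{cond}, for any common initial model and momentum,
\[
(1+r)E_k\le E_{k-1}-rB\big(F(w(k\tau))-480\mathcal E\big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{a:energy}.
\end{proof}

\begin{proposition}[MFL global convergence]\label{p:global}
Under Assumption \ref{ass} and \eqref{cond}, for all $K\ge1$,
\begin{align}
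F(\wf)-F(w^*)&\le\frac{\Delta+\mathcal E}{(1+r)^K-1}+480\mathcal E,\label{best}\\
F(w(T))-F(w^*)&\le2B\Big(\frac{\Delta}{(1+r)^K}+481\mathcal E\Big).\label{last}
\end{align}
\end{proposition}
\begin{proof}
Normalize as above, so that $u^2\le\mathcal E$. From $d(0)=0$, \eqref{GF} and $\|w(0)\|^2\le2\Delta/\mu$, we get $E_0\le B(\Delta+\mathcal E)$. Multiply the inequality of Lemma \ref{l:energy} by $(1+r)^{k-1}$ and sum over $k$. Since $E_K\ge0$,
\[
B\big((1+r)^K-1\big)\big(F(\wf)-480\mathcal E\big)\le E_0,
\]
which proves \eqref{best}. Lemma \ref{l:energy} also gives $(1+r)(E_k-480B\mathcal E)\le E_{k-1}-480B\mathcal E$. Hence $E_K\le B\Delta(1+r)^{-K}+480B\mathcal E$, and \eqref{GF} yields \eqref{last}.
\end{proof}

To state the resulting complexity, define
\[
\Phi=\frac\kappa\tau+\min\big\{\kappa^{3/4}(1+H)^{1/4},\ \kappa+\kappa^{1/2}H^{1/4}\big\}.
\]

\begin{proposition}[Accelerated convergence of MFL]\label{p:tuned}
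Let Assumption \ref{ass} hold, and use \eqref{tuning} with $M\ge\max\{4\kappa/\tau,10\kappa^{3/4}\}$. Then
\begin{equation}\label{tuned}
F(\wf)-F(w^*)\le F(w(T))-F(w^*)\le6\Delta\exp\Big(-\frac K{145M}\Big)+3000\,\Lambda\,\frac{\beta\zeta^2}{\mu^2M^4},
\end{equation}
where $\Lambda=1$ if $M\ge100\kappa$ and $\Lambda=\kappa$ otherwise. For $M=100\Phi$, the error is at most $\eps$ whenever $K\ge145M\log(12\Delta/\eps)$.
\end{proposition}
\begin{proof}
With \eqref{tuning} we have $m=\tau$, $q=\kappa/M^2$, $\nu=\sqrt\kappa$, $B=3$ and $r=1/(144M)$. The two inequalities in \eqref{cond} become the two lower bounds on $M$, and $\eta\beta\tau\le a/100$ becomes $M\ge100\kappa$. Now \eqref{last} and $\log(1+r)\ge1/(145M)$ give \eqref{tuned}.

The last term of \eqref{tuned} equals $3000\Lambda\kappa^2H\eps/M^4$. Let $M=100\Phi$. If the first entry attains the minimum in $\Phi$, then $M^4\ge10^8\kappa^3H$. Otherwise $\Lambda=1$ and $M^4\ge10^8\kappa^2H$. In both cases this term is at most $\eps/2$.
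\end{proof}

For large $K$, taking $M=K/(600\log K)$ in \eqref{tuned} gives an error $O(K^{-4}\log^4K)$, uniformly in $\tau$.

\section{Comparison Between FL and MFL}
To compare the methods themselves, we need lower bounds. Consider all problems with two nodes of equal weight, in any dimension, such that both $F_i$ are $\mu$-strongly convex and $\beta$-smooth,
\[
\sup_w\|\nabla F_i(w)-\nabla F(w)\|\le\zeta,\qquad F(w(0))-F(w^*)\le\Delta .
\]
Section V covers all these problems. For a given $\tau$, we call $(\eta,\gamma,K)$ \textit{successful} if MFL, started with zero momentum, achieves $F(\wf)-F(w^*)\le\eps$ on each of them.

\begin{proposition}[Lower bound]\label{p:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\tau\ge2$ and $\min\{\kappa,H,\Delta/\eps\}\ge C_0$. Every successful triple with $\eta>0$ and $0\le\gamma<1$ satisfies
\[
K\ge c_0\Phi L.
\]
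If $\gamma\le1-1/\tau$, and in particular for FL, it satisfies $K\ge c_0\kappa H^{1/2}L$.
\end{proposition}

Propositions \ref{p:tuned} and \ref{p:lower} match, including the logarithm. The bound for FL is attained as well. Indeed, $\gamma=0$ and $q=1/(100\sqrt{1+H})$ give $\mathcal E\le10^{-4}\eps$ and $r\ge q/(144\kappa)$ in \eqref{best}, which recovers the known FL rate. Table \ref{tab} lists the outcome.

\begin{table}[!ht]
\caption{Rounds needed with optimal constant parameters, in the range of Proposition \ref{p:lower}}
\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Regime}&\textbf{Rounds, up to absolute constants}\\
\midrule
FL&all $H$&$\kappa H^{1/2}L$\\
MFL&$H\le\kappa$&$(\kappa/\tau+\kappa^{3/4}H^{1/4})L$\\
MFL&$\kappa\le H\le\kappa^2$&$\kappa L$\\
MFL&$H\ge\kappa^2$&$\kappa^{1/2}H^{1/4}L$\\
\bottomrule
\end{tabular}
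\end{table}

For the proof we take $\beta=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line and do not depend on $C_0$. The first lemma limits the speed of MFL.

\begin{lemma}[Speed limit]\label{l:speed}
If $\kappa$ and $\Delta/\eps$ exceed an absolute constant, every successful triple satisfies $\eta\le4$ and
\begin{equation}\label{speed}
K\ge\frac{cL}\tau\max\Big\{\frac1a,\frac{\kappa a}\eta\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{a:speed}.
\end{proof}

The other lemmas give problems on which MFL stalls. Fix $\gamma$, $\tau$ and $K$, and write $f_k=F(w(k\tau))-F(w^*)$.

\begin{definition}[Trap]
A trap of level $\ell$ for the step size $\eta$ is a problem with two equally weighted, $1$-smooth and $c$-strongly convex losses on which MFL, started with zero momentum, satisfies
\[
f_0>0,\qquad \min_{1\le k\le K}f_k\ge cf_0,\qquad \sup_w\|\nabla F_i(w)-\nabla F(w)\|^2\le\ell f_0/c.
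\]
\end{definition}

We use two scalings. First, if $\lambda\in(0,1]$ is an absolute constant, multiplying the losses by $\lambda$ turns a trap for $\lambda\eta$ into a trap of the same level for $\eta$. Second, replacing $F_i$ by $s^2F_i(\cdot/s)$ and $w(0)$ by $sw(0)$ preserves the curvature bounds, and multiplies each $f_k$ and the squared divergence by $s^2$. Choose $s$ so that $cf_0=2\eps$. If $\kappa\ge1/c$, $\Delta/\eps\ge2/c$ and $H\ge2\ell/c^2$, the result is an admissible problem on which MFL fails. For large $C_0$ and a successful triple, we conclude that
\begin{equation}\label{trap}
\text{a trap of level $\ell$ for the step size $\lambda\eta$ implies } H\le C\ell .
\end{equation}

\begin{lemma}[Persistent oscillation]\label{l:osc}
There is an absolute constant $\sigma\in(0,1)$ such that:\\
\indent 1) if $\eta\le\sigma^2$ and $a\le2\sigma^2\eta$, there is a trap of level $1$;\\
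\indent 2) if $\tau\ge2$, $\eta\tau^2\le\sigma^2$ and $a\le\sigma^2\eta\tau$, there is a trap of level $1+a^2/(\eta^3\tau^4)$.
\end{lemma}
\begin{proof}
We prescribe an undamped trajectory and interpolate losses that produce it. See Appendix \ref{a:osc}.
\end{proof}

\begin{lemma}[Persistent bias]\label{l:bias}
There is an absolute constant $C_1$ such that:\\
\indent 1) if $\eta\le a/100$ and $q\ge C_1$, there is a trap of level $1$;\\
\indent 2) if $\tau\ge2$, \eqref{cond} holds and $q\le10^{-6}$, there is a trap of level $q^{-2}$.
\end{lemma}
\begin{proof}
See Appendix \ref{a:bias}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
\textbf{We first restrict the parameters.} For large $C_0$, \eqref{trap} excludes traps of level $1$. Since $\eta\le4$, part 1 of Lemma \ref{l:osc}, applied to the step size $\sigma^2\eta/4$, gives $a\ge c\eta$. Part 1 of Lemma \ref{l:bias}, applied to a small constant multiple of $\eta$, then gives $q\le C$.

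Suppose that $a\tau<1$, so that $\eta\tau^2=q\le C$. We apply part 2 of Lemma \ref{l:osc} to a small constant multiple of $\eta$. Either its last hypothesis fails, or $H\le C(1+a^2/(\eta^3\tau^4))$. As $H$ is large, this shows
\begin{equation}\label{alt}
a\ge c\eta\tau\qquad\text{or}\qquad a\ge c\eta^{3/2}\tau^2H^{1/2}.
\end{equation}
Both alternatives give $q\sqrt\eta/a\le C$, because $q\sqrt\eta=\eta^{3/2}\tau^2=\sqrt q\,\eta\tau$. If instead $a\tau\ge1$, then $\sqrt\eta/a\le\sqrt q\le C$.

Thus $q\nu\le C$ in all cases, and a small constant multiple of $\eta$ meets the hypotheses of part 2 of Lemma \ref{l:bias}. By \eqref{trap},
\begin{equation}\label{qH}
q\le CH^{-1/2}.
\end{equation}

\textbf{We now insert these restrictions into \eqref{speed}.} If $a\tau\ge1$, then $q=\eta\tau/a$, so $K\ge cL\kappa/q\ge cL\kappa H^{1/2}$. Since $\Phi\le3\kappa H^{1/2}$, both claims hold in this case.

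Let $a\tau<1$. From $a\ge c\eta$ we get $K\ge cL\kappa/\tau$. The geometric mean of the two entries in \eqref{speed}, together with \eqref{qH}, gives
\[
K\ge cL\sqrt{\kappa/q}\ge cL\kappa^{1/2}H^{1/4}.
\]
Under the first alternative in \eqref{alt} we also have $K\ge cL\kappa$. Under the second, a weighted geometric mean gives
\[
K\ge\frac{cL}\tau\Big(\frac1a\Big)^{1/4}\Big(\frac{\kappa a}\eta\Big)^{3/4}
=cL\kappa^{3/4}\Big(\frac a{\eta^{3/2}\tau^2}\Big)^{1/2}\ge cL\kappa^{3/4}H^{1/4}.
\]
In either case $K\ge c\Phi L$.
\end{proof}

\section{Discussion}
\subsection{Effect of $\gamma$}
A momentum factor $\gamma\le1-1/\tau$ gains at most a constant factor over tuned FL in the worst case. Acceleration in order requires the memory $1/(1-\gamma)$ to be longer than one interval. The choice \eqref{tuning} makes it $M$ intervals long.

\subsection{Effect of $\tau$}
For $\tau=1$, Lemma \ref{l:speed} and part 1 of Lemma \ref{l:osc} still apply and give $K\ge c\kappa L$, in agreement with \cite{goujaud}. GD attains this order. Local steps therefore reduce the order of the round complexity only when $H\ll\kappa$. In that regime $\tau\approx(\kappa/(1+H))^{1/4}$ gives the full gain, and each node still evaluates only $O(\kappa L)$ gradients.

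\subsection{Scope}
The results concern MFL with constant parameters, exact gradients and full participation. They do not make MFL optimal among all methods: distributed Nesterov acceleration \cite{nesterov} and ProxSkip \cite{proxskip} use other update rules and need $\widetilde O(\sqrt\kappa)$ rounds. The lower bound does not cover $H<C_0$ or time-averaged outputs, and the dimension of some hard problems depends on the horizon. The constants are not optimized, and we report no experiments.

\section{Conclusion}
We have proved global convergence of MFL under explicit conditions on its parameters, and have shown that its round complexity is $\Theta(\Phi L)$ for $\tau\ge2$ once $\kappa$, $H$ and $\Delta/\eps$ exceed an absolute constant. Compared with optimally tuned FL, momentum halves the exponent of $H$. For bounded $H$ and enough local steps, it also lowers the exponent of $\kappa$ from $1$ to $3/4$.

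\appendices

\section{Proof of Lemma \ref{l:energy}}\label{a:energy}
\textbf{We begin with one step.} Let $y_j=aw_j+\gamma v_j$. By \eqref{mean},
\[
y_{j+1}=aw_j+v_{j+1},\qquad y_j=y_{j+1}+\eta g_j,\qquad \gamma v_j=v_{j+1}+\eta g_j.
\]
Expanding the squares and using $1-\gamma^2\ge a$ gives
\begin{align*}
\|y_{j+1}\|^2-\|y_j\|^2&\le-2\eta\ip{g_j}{aw_j+v_{j+1}},\\
\gamma^2\|v_{j+1}\|^2-\gamma^2\|v_j\|^2&\le-a\|v_{j+1}\|^2-2\eta\ip{g_j}{v_{j+1}}.
\end{align*}
Convexity and smoothness at $w_{i,j}$ give
\[
\hat F_i(w_j)-\hat F_i(0)\le\ip{\nabla\hat F_i(w_{i,j})}{w_j}+\tfrac12\|w_j-w_{i,j}\|^2.
\]
By Lemma \ref{l:gap}, it follows that $\ip{g_j}{w_j}\ge F(w_j)-\frac12(u+q\Gamma)^2$. Since $G$ is $1$-smooth and $\eta\le a/4$,
\[
E(w_{j+1},v_{j+1})-E(w_j,v_j)\le\ip{\nabla G(w_j)-g_j}{v_{j+1}}-\frac a2F(w_j)+\frac a4(u+q\Gamma)^2-\frac a{8\eta}\|v_{j+1}\|^2.
\]
Put $V^2=\av\|v_{j+1}\|^2/\eta$. Lemma \ref{l:gap} gives $\|\nabla G_j(w_j)-g_j\|\le q\Gamma$. Summing over the interval and using $q\sqrt\eta/a\le1/100$, we obtain
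\begin{equation}\label{sum}
\frac{E_k-E_{k-1}}{a\tau}\le-\frac{A^2}4-\frac{V^2}8+\frac{(u+q\Gamma)^2}4+\frac{\Gamma V}{100}+X,
\end{equation}
where $X=a^{-1}\av\ip{\nabla G(w_j)-\nabla G_j(w_j)}{v_{j+1}}$.

\textbf{Next we show that}
\begin{equation}\label{X}
X\le\frac{V^2}{32}+\frac{\Gamma^2}{200}+8\Lambda u^2.
\end{equation}
Everywhere, $\|\nabla G-\nabla G_j\|\le u$. Hence $X\le\nu uV\le V^2/32+8\nu^2u^2$, which proves \eqref{X} when $\Lambda=\nu^2$. If $a\tau>1$, then $\eta/a^2\le q<1$, so $\Lambda=\nu^2=1$. It remains to treat $\eta\tau\le a/100$ with $a\tau\le1$.

Here we use cancellation over the interval. The vectors $\xi_j=\nabla G(w_0)-\nabla G_j(w_0)$ sum to zero and have norm at most $u$. Since $\nabla G-\nabla G_j$ is $2$-Lipschitz,
\[
a\tau X\le2\sum_j\|w_j-w_0\|\,\|v_{j+1}\|+\sum_j\ip{\xi_j}{v_{j+1}-v_1}.
\]
The first term is at most $(\sum_j\|v_{j+1}\|)^2\le\eta\tau^2V^2$. By \eqref{mean}, $\|v_{j+1}-v_1\|\le\tau(a\sqrt\eta\,V+\eta\Gamma)$. Also $\tau\sqrt\eta=\sqrt q\le1/10$. Therefore
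\[
X\le\frac{V^2+u\Gamma}{100}+\frac{uV}{10}\le\frac{V^2}{50}+\frac{\Gamma^2}{200}+u^2,
\]
and \eqref{X} follows.

In \eqref{sum}, we now use \eqref{X}, $(u+q\Gamma)^2\le2u^2+2q^2\Gamma^2$, $2\Gamma V\le\Gamma^2+V^2$ and $\Gamma^2\le3(A^2+u^2)$. This gives
\begin{equation}\label{diss}
\frac{E_k-E_{k-1}}{a\tau}\le-\frac{A^2+V^2}{12}+9\Lambda u^2.
\end{equation}

\textbf{Finally, we pass from averages to the end of the interval.} For $0\le j<\tau$,
\[
w_\tau-w_j=b_{\tau-j}v_{j+1}-\eta\sum_{l=j+1}^{\tau-1}b_{\tau-l}g_l,\qquad
v_\tau=\gamma^{\tau-j-1}v_{j+1}-\eta\sum_{l=j+1}^{\tau-1}\gamma^{\tau-1-l}g_l.
\]
Hence $\|w_\tau-w_j\|\le m\|v_{j+1}\|+q\Gamma$. By the Cauchy--Schwarz inequality, $\|v_\tau\|\le\|v_{j+1}\|+\eta\sqrt{m\tau}\,\Gamma$. We apply \eqref{sqrt}, average over $j$, and use $m\sqrt\eta\le\sqrt q\le1/10$ to get
\[
\sqrt{2F(w_\tau)}\le A+\frac V{10}+\frac\Gamma{100},\qquad \frac{\|v_\tau\|}{\sqrt\eta}\le V+\frac\Gamma{10}.
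\]
Thus $R=F(w_\tau)+\|v_\tau\|^2/\eta$ satisfies
\[
R\le\frac32\Big(A^2+\frac{V^2}{100}+\frac{\Gamma^2}{10^4}\Big)+\frac{11}{10}\Big(V^2+\frac{\Gamma^2}{10}\Big)\le2(A^2+V^2)+u^2.
\]
On the other hand, \eqref{GF} and $\|w_\tau\|^2\le2F(w_\tau)/\mu$ give $E_k\le BR+u^2$. Since $R\ge F(w_\tau)$ and $B\ge2$,
\[
\frac{A^2+V^2}{12}\ge\frac{R-u^2}{24}\ge\frac{F(w_\tau)}{48}+\frac{E_k}{48B}-u^2.
\]
Substituting this into \eqref{diss} proves the lemma, because $a\tau=48rB$ and $\Lambda u^2=\mathcal E$. \qed

\section{Tools for the Lower Bound}
\textbf{Averages over frequencies.} Let $\alpha\ge1$, and let $\phi:[\frac12,1]\to\mathbb R$ have derivative in $[\alpha/2,2\alpha]$. For small $s$, the set where $|\sin\phi|\le s$ consists of $O(\alpha)$ intervals of length $O(s/\alpha)$. Its measure is therefore $O(s)$, and the same holds for the cosine. For $0<\alpha\le1$ we have $\sin(\alpha\omega)\ge\alpha/\pi$ on $[\frac12,1]$. Taking $s$ to be a small absolute constant, we get
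\begin{equation}\label{freq}
\int_{1/2}^1\cos^2\phi(\omega)\,d\omega\ge c,\qquad
\int_{1/2}^1\sin^2(\alpha_1\omega)\sin^2(\alpha_2\omega)\,d\omega\ge c\min\{1,\alpha_1\}^2\min\{1,\alpha_2\}^2
\end{equation}
for all $\alpha_1,\alpha_2>0$. The first bound also holds whenever $|\phi|\le1.1$.

For a fixed horizon we use only finitely many of these integrals. For large $n$, the same bounds then hold for averages over the points $\omega_l=\frac12+\frac l{2n}$, $1\le l\le n$.

\textbf{MGD on a scalar quadratic.} Let $0<\vartheta\le1$ and $a\le\vartheta/50$. Define $\lambda(\vartheta)$ by
\begin{equation}\label{lam}
\eta\lambda(\vartheta)=(1-\sqrt\gamma)^2+4\sqrt\gamma\sin^2(\vartheta/2)\in[0.9\vartheta^2,\,1.01\vartheta^2].
\end{equation}
On the loss $\lambda(\vartheta)w^2/2$, the iteration matrix of MGD has eigenvalues $\sqrt\gamma e^{\pm\mathrm i\vartheta}$. With zero initial momentum, i.e., $w(-1)=w(0)$, the solution is
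\begin{equation}\label{sol}
w(t)=w(0)\gamma^{t/2}\big(\cos t\vartheta+s(\vartheta)\sin t\vartheta\big),\qquad
s(\vartheta)=\frac{\cos\vartheta-\sqrt\gamma}{\sin\vartheta},\qquad |s(\vartheta)|\le\vartheta+\frac1{40}.
\end{equation}

\textbf{Interpolation.} We use the following case of \cite[Theorem 4]{thg}. Finitely many points $P_t$, values $\varphi_t$ and gradients $h_t$ are interpolated by a convex $\beta'$-smooth function if and only if
\[
\varphi_{t'}-\varphi_t-\ip{h_t}{P_{t'}-P_t}\ge\frac{\|h_{t'}-h_t\|^2}{2\beta'}\qquad\text{for all }t,t'.
\]
Suppose that, for some $s>0$ and all pairs, with $D=\|P_{t'}-P_t\|$,
\begin{equation}\label{whit}
\|h_{t'}-h_t\|\le sD,\qquad |\varphi_{t'}-\varphi_t-\ip{h_t}{P_{t'}-P_t}|\le sD^2.
\end{equation}
After adding the values and gradients of $2s\|P\|^2$, the data meet the above criterion with $\beta'=13s$. Subtracting this quadratic again gives a $17s$-smooth, possibly non-convex, interpolant of the original data. It suffices to check \eqref{whit} for one order of each pair, at the cost of doubling $s$.

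\section{Proof of Lemma \ref{l:speed}}\label{a:speed}
We give both nodes the same quadratic loss with initial error $\Delta$, so that MFL is MGD. Write $v(t)=w(t)-w(t-1)$. If $\eta>4$, then on $w^2/2$ induction gives
\[
|w(t+1)|\ge(\eta-1-\gamma)|w(t)|-\gamma|w(t-1)|\ge|w(t)|,
\]
and MFL fails. So $\eta\le4$.

\textbf{Strong damping: $a^2\ge4\eta\mu$.} Take the loss $\mu w^2/2$ with $w(0)>0$, and put $s=2\eta\mu/a\le a/2$. We claim that $0\le-v(t)\le sw(t-1)$ for all $t$. This holds at $t=0$. If it holds at $t$, then $w(t)\ge(1-s)w(t-1)>0$. Since $\gamma/(1-s)\le1-a/2$,
\[
0\le-v(t+1)\le\Big(\frac{\gamma s}{1-s}+\eta\mu\Big)w(t)\le sw(t).
\]
The claim follows, and so $F(w(t))\ge(1-s)^{2t}\Delta\ge e^{-4st}\Delta$. Success requires $T\ge\kappa aL/(8\eta)$. Here $\kappa a/\eta\ge4/a$, which proves \eqref{speed}.

\textbf{Weak damping: $a^2<4\eta\mu$.} Put $\theta=\sqrt\eta/100\le1/50$. For large $\kappa$ we have $a\le\theta/100$. Take the diagonal quadratic with eigenvalues $\lambda(\omega_l\theta)$, and start on the ray through $(1,\dots,1)$. By \eqref{lam}, the eigenvalues lie in $[c,1]\subset[\mu,1]$.

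By \eqref{sol}, the square of coordinate $l$ at time $t$ is at least $\gamma^t\cos^2\phi_t(\omega_l)$ times its initial value, where
\[
\phi_t(\omega)=t\theta\omega-\arctan s(\omega\theta).
\]
We have $|s(\omega\theta)|\le0.05$ and $s'(\vartheta)=-1-s(\vartheta)\cot\vartheta$, so $|\phi_t'-t\theta|\le1/2$. Thus $|\phi_t|\le1.1$ if $t\theta\le1$, and $\phi_t'\in[t\theta/2,2t\theta]$ otherwise. For large $n$, \eqref{freq} gives
\[
F(w(t))\ge c\gamma^t\Delta\ge ce^{-2at}\Delta\qquad(t\le T).
\]
When $\Delta/\eps$ is large, success requires $T\ge L/(4a)$. Here $1/a>\kappa a/(4\eta)$, which proves \eqref{speed}. \qed

\section{Proof of Lemma \ref{l:osc}}\label{a:osc}
Interpolating a prescribed non-convergent trajectory is the method of \cite{goujaud}. For centralized MGD, \cite{kliu} cancels the damping along an oscillation of a quadratic. Part 1 is a version of these results that starts from rest. The new step, needed for part 2, is to draw the required energy from the aggregation.

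In this proof $c$ and $C$ do not depend on $\sigma$, which is taken small enough. For $\tau=2$, part 2 follows from part 1, so in part 2 we assume $\tau\ge3$. Put $\theta=\sqrt\eta/2$ and $\varrho=a/\theta$. The hypotheses give
\[
\varrho\le8\sigma^2\theta\ \text{ in part 1},\qquad
\varrho\le4\sigma^2\theta\tau\ \text{ and }\ \theta\tau\le\sigma/2\ \text{ in part 2}.
\]
In both parts $\varrho\le\sigma$ and $\theta\le\sigma$.

\textbf{Step 1: a curve that starts from rest and avoids both the origin and itself.} Let $Q$ be the $n\times n$ diagonal matrix with entries $4\sin^2(\omega_l\theta/2)/\eta\in[1/20,1/4]$. Put
\[
\bar x_t=n^{-1/2}\big(\cos((t+\tfrac12)\omega_l\theta)\big)_{l\le n},\qquad \bar v_t=\bar x_t-\bar x_{t-1}.
\]
Then $\bar v_0=0$, $\|\bar v_t\|\le\theta$ and $\bar v_{t+1}=\bar v_t-\eta Q\bar x_t$. Write the difference of two cosines as a product of sines and apply \eqref{freq}. For large $n$ and all times up to $T$, this gives
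\[
c\le\|\bar x_t\|\le1,\qquad
\|\bar x_{t'}-\bar x_t\|\ge c\min\{1,\theta(t'-t)\}\quad\text{if }t<t'\text{ and }t'\ge1/\theta.
\]

We switch the damping off gradually. Let $\chi_t=\min\{1,\max\{0,\theta t-2\}\}$, $x_0=\bar x_0$, $v_0=0$, and
\begin{equation}\label{xrec}
e_t=-\frac a\eta\chi_tv_t,\qquad v_{t+1}=\gamma v_t-\eta(Qx_t+e_t),\qquad x_{t+1}=x_t+v_{t+1}.
\end{equation}
This is the undamped recursion with added impulses $-a(1-\chi_t)v_t$, of which at most $4/\theta$ are nonzero. In a coordinate of frequency $\vartheta\in[\theta/2,\theta]$, a unit impulse changes the position $j$ steps later by $\sin(j\vartheta)/\sin\vartheta$. It changes the velocity by $\cos((j-\frac12)\vartheta)/\cos(\vartheta/2)$. These are at most $4/\theta$ and $2$ in modulus.

Hence $\max_{t\le T}\|v_t\|\le\theta+8\varrho\max_{t\le T}\|v_t\|$, and so
\[
\|v_t\|\le2\theta,\qquad \|v_t-\bar v_t\|\le16\sigma\theta,\qquad \|x_t-\bar x_t\|\le32\sigma .
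\]
In particular, $x_{t'}-x_t$ differs from $\bar x_{t'}-\bar x_t$ by at most $64\sigma\min\{1,\theta(t'-t)\}$. For small $\sigma$ we conclude that
\begin{equation}\label{sep}
c\le\|x_t\|\le2,\qquad
\|x_{t'}-x_t\|\ge c\min\{1,\theta(t'-t)\}\quad\text{if }t<t'\text{ and }t'\ge1/\theta.
\end{equation}
Also $\|v_{t+1}-v_t\|\le C\theta^2$ and $|\chi_{t+1}-\chi_t|\le\theta$, so
\begin{equation}\label{e}
\|e_t\|\le\varrho/2,\qquad \|e_{t+1}-e_t\|\le C\varrho\theta.
\end{equation}

\textbf{Step 2: the data to be interpolated.} We work in $\mathbb R^n\times\mathbb R$. In part 1, set $\xi=0$, $P_t=(x_t,0)$, $h_t=(e_t,0)$ and $\varphi_t=0$ for $0\le t\le T$.

In part 2, the last coordinate carries the drift. Set
\[
\xi=1+\frac\varrho{\sigma\eta\tau^2},\qquad U=\eta\tau^2\xi,\qquad \psi_j=\frac{\min\{j,\tau-1-j\}}\tau\quad(0\le j<\tau).
\]
Then $\varrho/\sigma\le U\le6\sigma\theta\tau$. For $|s|\le\xi/2$, define $z_j=z_j(s)$ by $z_{-1}=z_0=0$ and
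\begin{equation}\label{zrec}
z_{j+1}-z_j=\gamma(z_j-z_{j-1})+\eta\,[\xi-z_j/4-s\psi_j].
\end{equation}
Since $\eta\tau^2\le\sigma^2$, induction shows that $0\le z_j\le\xi$ and that the bracket lies in $[\xi/2,3\xi/2]$. Here $m=\tau$, so \eqref{bn} gives
\begin{equation}\label{zinc}
\frac{(j+1)U}{4\tau^2}\le z_{j+1}-z_j\le\frac{2U}\tau\le\theta.
\end{equation}
As $\tau\ge3$, the continuous function $S(s)=\sum_j\psi_j(z_{j+1}-z_j)$ is at least $cU$.

Let $W_k=\sum_{t=(k-1)\tau}^{k\tau-1}\ip{e_t}{v_{t+1}}$. By \eqref{e}, $|W_k|\le\varrho\theta\tau\le\sigma\theta\tau U$. Since $\xi\ge1$, the intermediate value theorem gives $s_k\in[-\xi/2,\xi/2]$ with
\begin{equation}\label{close}
W_k+s_kS(s_k)=0,\qquad |s_k|\le C|W_k|/U\le C\sigma\theta\tau.
\end{equation}
For $t=(k-1)\tau+j$ with $0\le j<\tau$, put
\[
P_t=(x_t,z_j(s_k)),\qquad h_t=(e_t,s_k\psi_j).
\]
Let $P_T=(x_T,0)$ and $h_T=(e_T,0)$. Define $\varphi_0=0$ and $\varphi_{t+1}=\varphi_t+\ip{h_t}{P_{t+1}-P_t}$.

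Because $\psi_{\tau-1}=0$, the reset of the last coordinate at the end of an interval does not contribute to $\varphi$. So \eqref{close} gives $\varphi_{k\tau}=0$ for all $k$. Together with \eqref{e}, \eqref{zinc} and $\psi_0=\psi_{\tau-1}=0$, this yields
\begin{equation}\label{data}
|\varphi_t|\le C\sigma,\qquad \|h_t\|\le C\sigma,\qquad \|h_{t+1}-h_t\|\le C\sigma\theta .
\end{equation}
In both parts, we add the origin to the data, with value and gradient zero.

\textbf{Step 3: the data satisfy \eqref{whit} with $s=C\sigma$.} For pairs containing the origin, this follows from $\|P_t\|\ge c$ and $|\varphi_t|,\|h_t\|\le C\sigma$. For $t\le1/\theta$, both $h_t$ and $\varphi_t$ vanish. In part 2 this holds because an interval that starts by time $1/\theta$ ends by time $2/\theta$, so its $W_k$ and $s_k$ are zero. It remains to consider $t<t'$ with $t'\ge1/\theta$. Put $y=\theta(t'-t)$, so that $D\ge c\min\{1,y\}$ by \eqref{sep}.

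In part 1, $D\ge c\theta$, all gradients have norm at most $4\sigma^2\theta$, and all values are zero. This gives \eqref{whit}.

In part 2, if $y\ge1$, then $D\ge c$ and \eqref{data} suffices. Let $y<1$. By \eqref{data}, $\|h_l-h_t\|\le C\sigma y\le C\sigma D$ for $t\le l\le t'$. By \eqref{zinc}, the upward moves of the last coordinate between $t$ and $t'$ total at most $y$. Its downward moves therefore total at most $y+D$. Since $\|v_l\|\le2\theta$, the path $P_t,\dots,P_{t'}$ has length at most $4y+D\le CD$. Consequently,
\[
|\varphi_{t'}-\varphi_t-\ip{h_t}{P_{t'}-P_t}|=\Big|\sum_{l=t}^{t'-1}\ip{h_l-h_t}{P_{l+1}-P_l}\Big|\le C\sigma D^2 .
\]

\textbf{Step 4: the losses.} By Step 3, the data have a $C\sigma$-smooth interpolant, which vanishes at the origin together with its gradient. Multiply it by a smooth radial cutoff of fixed profile, equal to $1$ on the ball of radius $3$ and to $0$ outside the ball of radius $4$. The product $\phi$ still interpolates the data. Its gradient is bounded by $C\sigma$ and is $C\sigma$-Lipschitz, with constants independent of $n$. Define
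\[
F_1(x,z)=\tfrac12\ip{x}{Qx}+\tfrac18z^2-\xi z+\phi(x,z),\qquad F_2(x,z)=F_1(x,-z).
\]
For small $\sigma$, both losses are $1$-smooth and $\frac1{40}$-strongly convex. Moreover, $w^*=0$ and $\|\nabla F_i-\nabla F\|\le\xi+C\sigma$ everywhere.

Start MFL at $(x_0,0)$ with zero momentum. By \eqref{xrec} and \eqref{zrec}, node 1 queries exactly the points $P_t$, and node 2 queries their mirror images. Each aggregation resets the last coordinate and its momentum to zero, and leaves the other coordinates unchanged. Thus $w(k\tau)=(x_{k\tau},0)$, and \eqref{sep} gives $c\le f_k\le C$ for $0\le k\le K$. We now fix $\sigma$. Since $\xi=0$ in part 1 and $\xi^2\le2+8a^2/(\sigma^2\eta^3\tau^4)$ in part 2, the traps have the stated levels. \qed

\section{Proof of Lemma \ref{l:bias}}\label{a:bias}
As in lower bounds for FL \cite{scaffold,woodworth}, we use scalar losses with unequal curvatures $\lambda_1,\lambda_2\in[c,1]$:
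\[
F_1(w)=\tfrac12\lambda_1w^2-w,\qquad F_2(w)=\tfrac12\lambda_2w^2+w.
\]
Here $w^*=0$ and $F_{1,2}'(w)=F'(w)\pm[\frac12(\lambda_1-\lambda_2)w-1]$. In each case below, all queried points lie in an interval $[-C,C]$. We may then replace $w$ inside the bracket by its projection on this interval. This changes neither $F$ nor the run, keeps the curvatures between $\lambda_1$ and $\lambda_2$, and bounds the divergence everywhere by a constant.

A state is a pair $S=(w,v)$. Let $J_i$ be the iteration matrix of MGD on $\lambda_iw^2/2$. Put $S_1^*=(1/\lambda_1,0)$, $S_2^*=(-1/\lambda_2,0)$ and $\hat S=(S_1^*+S_2^*)/2$. One round is the affine map
\begin{equation}\label{round}
S\longmapsto S^+=\hat S+\tfrac12\sum_iJ_i^\tau(S-S_i^*).
\end{equation}

\textbf{Part 1, short memory.} Since $q=\min\{\eta\tau^2,\eta\tau/a\}$, both entries are at least $C_1$. Suppose first that $a\tau\ge C_2$, where $C_2$ is a large absolute constant and $C_1\ge C_2$. Take $\lambda_1=1/3$ and $\lambda_2=1$. Then $\hat S=(1,0)$ and $S_i^*-\hat S=\pm2\hat S$.

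Apply Lemma \ref{l:energy} to a single node with loss $\lambda_iw^2/2$, interval length $1$ and $\zeta=0$. Its conditions hold because $\eta\le a/100$. It shows that $J_i$ divides the quadratic form
\[
|S|_i^2=\tfrac12\lambda_iw^2+\frac{(aw+\gamma v)^2+\gamma^2v^2}{4\eta}
\]
by at least $1+c\min\{a,\eta/a\}$. The two forms are within a factor $3$ of each other. For large $C_2$, we therefore have $|J_i^jS|_2\le\sqrt3|S|_2$ for all $j$, and $|J_i^\tau S|_2\le|S|_2/10$. By \eqref{round},
\[
|S^+-\hat S|_2\le\tfrac1{10}\big(|S-\hat S|_2+2|\hat S|_2\big).
\]
Starting from $\hat S$, every aggregated state thus satisfies $|S-\hat S|_2\le\frac29|\hat S|_2$. Since $|(w,v)|_2^2\ge\frac12|(w,0)|_2^2$, we get $|w(k\tau)-1|\le1/3$, and all local iterates are bounded by a constant. This is a trap of level $1$.

\textbf{Part 1, long memory.} Now let $a\tau<C_2$. Recall that $\sqrt\eta\,\tau\ge\sqrt{C_1}$. If $C_1$ is large in terms of $C_2$, there is $\vartheta\in[\sqrt\eta/8,\sqrt\eta/4]$ with $\vartheta\tau\in2\pi\mathbb Z$, and $a\le\vartheta/50$. Take $\lambda_1=\lambda(\vartheta)$ and $\lambda_2=\lambda(2\vartheta)$. By \eqref{lam}, both lie in $[1/80,1]$ and $\lambda_2\ge3\lambda_1$.

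Each $J_i$ has distinct eigenvalues whose $\tau$th powers equal $\gamma^{\tau/2}$. Hence $J_i^\tau=\gamma^{\tau/2}I$, and $\hat S$ is a fixed point of \eqref{round}. Its momentum is zero and its position is at least $1/3$. The local iterates are bounded by \eqref{sol}. This is again a trap of level $1$.

\textbf{Part 2: a biased periodic run.} Take $\lambda_1=3/4$ and $\lambda_2=1/4$, so that $F=w^2/4$. The linear part of \eqref{round} is a round of MFL on the losses $\lambda_iw^2/2$, for which $\zeta=0$ and $G=F$. By Lemma \ref{l:energy}, it divides $E$ by at least $1+r$. A state fixed by the linear part thus has $w=\gamma v=0$, and any such state is mapped to zero. So $1$ is not an eigenvalue, and \eqref{round} has a fixed point $(w_0,v_0)$.

Consider the periodic run from this state, and put $z_j=(w_{1,j}-w_{2,j})/2$. Then
\[
g_j=\frac{w_j}2+\frac{z_j}4,\qquad z_j=\eta\sum_{l<j}b_{j-l}\Big(1-\frac{w_l}4-\frac{z_l}2\Big).
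\]
By periodicity, the velocities sum to zero over a round. Summing \eqref{mean} then gives $\av g_j=0$, that is, $\av w_j=-\frac12\av z_j$.

Let $Y=\max_{j<\tau}\max\{|w_j|,|z_j|\}$, so that $|g_j|\le Y$. Any $\tau$ consecutive velocities include a nonpositive one and a nonnegative one. Iterating \eqref{mean} from these gives $|v_j|\le\eta mY$, and hence $|w_j-w_l|\le qY$. Consequently,
\[
|z_j|\le q(1+Y),\qquad |w_j|\le\tfrac12q(1+Y)+qY,
\]
which implies $Y\le2q$. Each factor $1-w_l/4-z_l/2$ is therefore at least $1/2$. By \eqref{bn} and $\tau\ge2$,
\[
\av z_j\ge\frac{\eta m}{8\tau}\av j(j+1)=\frac{\eta m(\tau^2-1)}{24\tau}\ge\frac q{32}.
\]
It follows that $|w_0|\ge q/64-2q^2\ge q/100$.

\textbf{Part 2: starting from rest.} Start MFL at $(w_0,0)$. Its difference from the periodic run evolves under the linear part of \eqref{round}. The energy of this difference is initially at most $v_0^2/(2\eta)\le2q^3$, and it does not increase from round to round. Hence
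\[
|w(k\tau)-w_0|\le\sqrt{8q^3}\le q/200\le|w_0|/2 .
\]
So $f_k\ge f_0/4$ and $f_0\ge cq^2$. The energy bound also gives $m\gamma|v|\le qY+\sqrt8\,q^2\le1$ at every aggregation. The largest modulus $R$ of a local iterate thus satisfies $R\le2+q(1+R)$, so $R\le3$. This is a trap of level $q^{-2}$. \qed

\end{document}
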